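# Reconfigurable Interaction over a Bounded Interface

Claude

*Autonomous unpublished manuscript*

**Abstract.** The message alphabet of ReCiPe, a formalism for reconfigurable multi-agent systems, is doubly exponential in the number of common variables. We show that it cannot be reduced without a price. We count the agents that take part in communication while robots are called along a walk in a connected graph with $n$ vertices. For $m\ge2$ common variables, $d\ge2$ data values and $k$ multicast channels, let
$$N=2^m+k\bigl(d(2^{2^m}-1)+2\bigr).$$
We determine the optimal amortised cost on every such graph up to a factor $\mathrm{poly}(N)\log n$. For a fixed interface the cost on rings is $n^{1/N+o(1)}$, and forbidding the robots a single multicast with a nonempty predicate raises the exponent. With one channel and one data bit, the number of common variables necessary and sufficient for polylogarithmic cost is $\log\log\log n+O(1)$ on rings and $\log\log n+O(1)$ on square grids.

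**Keywords:** Multi-Agent Systems, Reconfigurable Communication, Lower Bounds

## 1 Introduction

Reconfigurable communication lets an agent stay out of interactions that do not concern it. In the ReCiPe formalism of Abd Alrahman, Perelli and Piterman [2], a receiver chooses the channels it listens to. A sender chooses its audience by a predicate over *common variables*, of which every agent keeps its own copy.

With $m$ Boolean common variables there are $2^{2^m}$ predicates. All of them enter the alphabet of the automata built in [2] for the logic LTOL, and the resulting algorithms use space exponential in $m$. The authors argue that this is acceptable because $m$ need not grow with the number of agents. Abd Alrahman and Piterman later gave algorithms in polynomial space [3], which settles the complexity of verification. Two questions about the model remain. Does a system ever need so many predicates? And what is lost by keeping the interface fixed while the number of agents grows?

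We answer both by counting how many agents participate in each message. Robots sit on the vertices of a connected graph. An operator walks along the graph, and each visited robot must respond. With a private channel for every robot, this takes constant work per move. With fewer channels, robots must be disturbed and must reconfigure.

Our results are of three kinds. Throughout, $N$ is the number given in the abstract. With at least one multicast channel, it is within a constant factor of the number of messages that an agent can form.

First, we characterise the optimal cost on every connected graph $G$ by a number $R_N(G)$ that depends only on the sizes of balls in $G$. Every system has cost at least $R_N(G)/(64N^4)$, whatever the size of its agents and the number of its helpers. This holds even in expectation under a uniformly random scheduler. For $m\ge2$, some system has cost $O(N^3\lceil\log_d n\rceil R_N(G))$. Since $R_N(G)\ge n^{1/N}$, no fixed interface avoids polynomial cost.

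Second, the double exponential is a real resource. Fix an interface with $m\ge2$ and $k\ge1$. To reach the optimal exponent on rings, the robots must use every nonempty predicate, with every datum, on every multicast channel. To match that exponent without common variables takes more than $2^{2^m}$ channel–datum pairs. To match it by broadcast alone takes more than $2^m$ common variables.

Third, we find how fast $m$ must grow to keep the cost polylogarithmic on rings and square grids, with one data bit and with or without one multicast channel.

These are bounds on the systems that the formalism can express. They are consistent with the algorithms of [3], which do not enumerate the alphabet.

## 2 An informal overview

Call an assignment to the common variables a *profile*. There are $P=2^m$ profiles. A broadcast reaches all agents whose profile satisfies its predicate, so broadcasts can tell only $P$ groups of robots apart. It may seem that the $2^P$ predicates add nothing, since each is a union of groups.

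Blocking changes this. Suppose that each robot waits to *send* on a channel, with a predicate of its own. A few helpers connect to the channel, and their profiles form a set $\pi$. A waiting robot can proceed exactly when its predicate contains $\pi$. If all robots use different predicates of size $P/2$, the helpers can release any chosen robot and disturb no other. The predicate now serves as the address of its sender.

So an idle robot can wait for three kinds of event: a broadcast to its profile, a multicast on one of its channels, or the unblocking of a multicast that it wants to send. We call these *triggers*. There are $N$ of them.

When robots outnumber triggers, they must share. Our construction arranges them in $N$ nested zones around the operator, with one trigger for each zone. Small zones are woken often and large zones rarely. The lower bound shows that, up to the stated factors, no other use of the triggers does better. Among $N$ ranges of group sizes, one is always unused. The operator exploits it by visiting nearby robots that share all their triggers with a large crowd.

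## 3 Agents and systems

We recall the semantics of [2, Section 4] in terms of explicit states. Logarithms without a subscript have base 2.

**Definition 1 (Interface).** An interface $I=(m,d,k)$ consists of $m\ge0$ Boolean common variables, data values $0,\dots,d-1$ with $d\ge2$, and $k\ge0$ multicast channels. There is also a broadcast channel $\star$. A *message* is a triple $(c,\delta,\pi)$ of a channel, a datum and a predicate, which is a set of profiles.

**Definition 2 (Agent).** An agent has finitely many local states, some of them initial. Each state determines

- a profile and a set of multicast channels to which the agent is *connected*;
- send transitions, labelled by messages;
- receive transitions, labelled by pairs $(c,\delta)$, including one for every pair $(\star,\delta)$.

Every ReCiPe agent unfolds into this form. Conversely, such an agent is a ReCiPe agent if its state, the channel and the datum determine the predicate it sends. This holds in all our constructions. Broadcast receive transitions that we do not mention are self-loops.

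An agent *offers* a message if its current state has a send transition with that label. It *blocks* a multicast $(c,\delta,\pi)$ if it is connected to $c$ and either its profile is outside $\pi$ or it has no receive transition for $(c,\delta)$.

**Definition 3 (Step).** A system is a finite set of agents over one interface. In a step, one agent sends a message $(c,\delta,\pi)$ that it offers.

- A broadcast is always enabled. Its receivers are the other agents whose profile lies in $\pi$.
- A multicast is enabled if no other agent blocks it. Its receivers are the other agents connected to $c$.

The sender takes a send transition and each receiver takes a receive transition for $(c,\delta)$. These agents *participate* in the step, and all others keep their states. The *work* of a step is its number of participants. The work of a finite computation is the sum over its steps.

For a fixed channel $c$, the multicasts $(c,\delta,\emptyset)$ are blocked by the same agents and are never received. We count them as one. The number of multicasts is then
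$$M=k\bigl(d(2^P-1)+1\bigr),\qquad P=2^m .$$

**Definition 4 (Trigger).** A trigger is a profile, a multicast channel or a multicast. An agent *holds* its profile, the multicast channels to which it is connected, and the multicasts that it offers. The number of triggers is $N(I)=P+k+M$.

## 4 Serving a network

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices and a start vertex. We consider systems with one *robot* for each vertex and any finite number of further agents, called *helpers*. A robot is named by its vertex and has a Boolean flag in its local state.

Some broadcast send transitions are marked as *requests*, each for a vertex. The *position* after a finite computation is the vertex last requested, or the start vertex if there was no request. A system state is *quiet* if every enabled send is a request.

**Definition 5 (Service).** The system *serves* $G$ if the following hold after every finite computation from an initial state, where $u$ is the position.

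- **(S1)** Every enabled request is for a neighbour of $u$, and its sender is a helper or robot $u$.
- **(S2)** If the state is quiet, a request for each neighbour of $u$ is enabled. If, moreover, there has been a request, then robot $u$ has changed its flag during or after the last one.

This covers both a central dispatcher and a token passed between robots. Our constructions satisfy more: requests occur only in quiet states, and each is followed, before the next, by exactly one change of a flag, that of the requested robot.

**Definition 6 (Cost).** The *cost* of the system is the infimum of all $\lambda$ for which there is a constant $C$ such that every finite computation from an initial state, with $L$ requests, has work at most $\lambda L+C$. We write $\mathrm{cost}_I(G)$ for the infimum of the costs of the systems over $I$ that serve $G$.

If the cost is finite, every computation that makes no further request reaches a quiet state.

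We also consider a *random scheduler*. In a quiet state, an operator chooses the next request. In any other state, the sender is drawn uniformly from the agents that have an enabled send other than a request. The remaining choices of transitions may depend on the history in any way.

Let $B(v,x)$ be the set of vertices at distance at most $x$ from $v$.

**Definition 7 (Growth number).** For an integer $N\ge1$, let
$$R_N(G)=\max_{v\in V}\ \ \max_{1=x_0\le x_1\le\dots\le x_N}\ \ \min_{0\le s<N}\ \frac{|B(v,x_{s+1})|}{x_s}.$$

The radii are real numbers. Rounding them down and capping them at $n$ decreases no ratio, so the maximum is attained. Clearly $1\le R_N(G)\le n$.

## 5 Robots behind a gate

We now formalise the gate of Section 2. Let $m\ge1$. Fix a *control profile* $p_{\rm ctl}$ and a list of $J\ge2$ multicasts.

The helpers are a *dispatcher* and one *keeper* for each profile. Keepers never send. The dispatcher has no receive transition on any multicast channel. The helpers are *at rest* when they all have profile $p_{\rm ctl}$, the dispatcher is connected to every multicast channel, and the keepers are connected to none. At rest, therefore, every multicast offered by a robot is blocked. A resting keeper ignores a broadcast with datum 0.

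For a listed multicast $\mu=(c,\delta,\pi)$, the procedure $\mathsf{release}(\mu)$ has three stages.

1. The dispatcher broadcasts to $\{p_{\rm ctl}\}$, one symbol per step, the symbol 1 followed by the index of $\mu$ in $\lceil\log J\rceil$ bits. With the last symbol it disconnects from $c$ and starts to wait. In the same step, the keeper of each $p\in\pi$ adopts profile $p$, connects to $c$, and accepts only $\delta$ there. The other keepers return to rest.
2. Some robot sends a multicast on $c$. The keepers that receive it return to rest. In the same step, the robot withdraws its offer and connects to $c$, accepting nothing on it.
3. That robot broadcasts 0 to $\{p_{\rm ctl}\}$ and disconnects from $c$. The dispatcher receives the broadcast and reconnects to $c$.

Say that $\mu$ *admits* a multicast $(c,\delta',\pi')$ on the same channel if either $\pi=\emptyset$, or $\delta'=\delta$ and $\pi'\supseteq\pi$.

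**Lemma 1.** Suppose that the helpers are at rest, that no robot has profile $p_{\rm ctl}$ or is connected to $c$, and that some robot offers $\mu$. Suppose also that robots offer only multicasts, and follow stages 2 and 3 when they send one. Then $\mathsf{release}(\mu)$ runs to its end under every schedule and leaves the helpers at rest. Exactly one robot participates, and it offered a multicast that $\mu$ admits. The work is $O(P\log J)$.

*Proof.* During stage 1 the multicasts of all robots are blocked, and only the keepers receive. After stage 1 the dispatcher still blocks every channel other than $c$. The agents connected to $c$ are the keepers of the profiles in $\pi$. So the unblocked multicasts are exactly those that $\mu$ admits, and they include $\mu$.

After stage 2 the sender blocks $c$, so its broadcast is the only enabled send. This broadcast reaches only helpers. Altogether there are $\lceil\log J\rceil+3$ steps, each with at most $P+2$ participants. ∎

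**Proposition 2.** If $k\ge1$, $m\ge1$ and $\binom{P}{P/2}\ge n$, then $\mathrm{cost}_I(G)=O(P\log n)$.

*Proof.* Fix a multicast channel $c$. Give the robots distinct predicates $\pi_v$ of size $P/2$, and a common profile other than $p_{\rm ctl}$. Robot $v$ offers $\mu_v=(c,0,\pi_v)$. It changes its flag when it sends $\mu_v$, and renews the offer after stage 3.

The dispatcher repeatedly requests an arbitrary neighbour $v$ of the position, by a broadcast with empty predicate, and then runs $\mathsf{release}(\mu_v)$. Since $\mu_v$ admits $\mu_w$ only for $w=v$, Lemma 1 with $J=n$ gives the claim. ∎

As $\binom{P}{P/2}\ge2^{P/2}$, one channel, one data bit and $\lceil\log\log n\rceil+1$ common variables serve every connected graph at cost $O(\log^2n)$.

## 6 The cost of an interface

### The lower bound

We first show that a waiting robot can seldom be singled out from the others that hold the same trigger.

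Consider a system that serves $G$, and a computation that continues from a reachable quiet state $\sigma$ with position $v$. The *first step* of a robot is the first step after $\sigma$ in which it participates. Call this step *exceptional* if the robot sends a multicast that it itself blocks in $\sigma$. Let $M'$ be the number of different multicasts that robots offer in any of their local states.

**Lemma 3.** At most $M'$ robots have an exceptional first step. Let $a\ne v$ be a robot whose first step $\tau$ is not exceptional. Then $a$ holds in $\sigma$ a trigger $t$ with the following property, where $H$ is the set of robots that hold $t$ in $\sigma$ and have not participated between $\sigma$ and $\tau$.

- (i) If $a$ receives in $\tau$, then every robot in $H$ participates in $\tau$.
- (ii) If $a$ sends in $\tau$, then every robot in $H$ has an enabled multicast just before $\tau$.

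*Proof.* A robot keeps its local state until its first step. Suppose that two robots had exceptional first steps with the same multicast. The later of the two would block the step of the earlier one. This proves the first claim.

If $a$ receives a broadcast, let $t$ be its profile. If it receives a multicast, let $t$ be the channel. In both cases every robot in $H$ is the sender or a receiver.

Suppose that $a$ sends. It offers no broadcast in $\sigma$. Indeed, such a broadcast would be enabled, hence a request, contrary to (S1). So $a$ sends a multicast, which we take as $t$. No other agent blocks $t$, because the step is enabled. Neither does $a$, because the step is not exceptional. Hence $t$ is enabled for every robot in $H$. ∎

**Theorem 4.** Consider a system over $I$ that serves $G$, and an integer $N\ge P+k+M'$; the choice $N=N(I)$ is always allowed. The cost of the system is at least
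$$\beta=\frac{R_N(G)}{64N^4}.$$
Moreover, if the cost is finite, the operator can play an infinite sequence of rounds with the following property. Under the random scheduler, and given any history, a round with $r$ requests has expected work at least $\beta r$.

*Proof.* Assume that the cost is finite, and write $R=R_N(G)$. If $n<2N$ then $\beta<1$, and rounds of one request suffice. So let $n\ge2N$.

Fix $v$ and $x_0,\dots,x_N$ that attain $R$. The operator first walks to $v$ and waits for a quiet state. Each round starts and ends in a quiet state with position $v$. Put
$$B_s=B(v,2Nx_s),\qquad \theta_s=\frac{|B_s|}{2N}\qquad(0\le s\le N).$$
The numbers $\theta_s$ are nondecreasing. Since $G$ is connected, $|B_s|\ge2N$.

*Finding a gap.* Let $\sigma$ be the state at the start of the round, and let $h(t)$ be the number of robots that hold the trigger $t$ in $\sigma$. Robots can hold at most $N$ different triggers, and we consider only these. Some profile has $h(t)\ge n/P\ge\theta_N$. So at most $N-1$ of the numbers $h(t)$ lie in the $N$ disjoint intervals $[\theta_s,\theta_{s+1})$, $0\le s<N$. Fix an $s$ whose interval contains none of them.

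Call $t$ *rare* if $h(t)<\theta_s$. Every other trigger has at least $h:=\theta_{s+1}$ holders, and
$$h\ \ge\ \frac{|B(v,x_{s+1})|}{2N}\ \ge\ \frac{Rx_s}{2N}.$$
Fewer than $N\theta_s=|B_s|/2$ robots hold a rare trigger. Hence more than $N$ robots in $B_s$ hold none. Choose a set $A$ of $N$ such robots, with $v\notin A$.

*The round.* The operator walks from $v$ to each member of $A$ and back, along shortest paths. It waits for a quiet state after every request. This takes $r\le4N^2x_s$ requests. By (S2), every member of $A$ participates in the round.

*The work.* Put $q=h/(4N)$, and suppose that the round has work at most $q$. Then it has at most $q$ steps, and at most $q$ robots participate in it.

Since $|A|>M'$, some $a\in A$ has a first step that is not exceptional. Lemma 3 gives a trigger held by $a$, and this trigger has at least $h$ holders. In case (i) all of them participate in the round, which is impossible because $h>q$. So case (ii) applies. Then $a$ is the sender, at a moment when at least $h-q\ge h/2$ robots have an enabled multicast.

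Thus, if the work is at most $q$, one of the first $\lfloor q\rfloor$ steps is a draw of a member of $A$ from at least $h/2$ candidates. For each step, this has probability at most $2N/h$. By the union bound, the work is at most $q$ with probability at most $2Nq/h=1/2$. The expected work is therefore at least
$$\frac q2=\frac{h}{8N}\ \ge\ \frac{Rx_s}{16N^2}\ \ge\ \beta r .$$

*The cost.* Let $\lambda$ and $C$ be as in Definition 6. Let $L\ge j$ be the number of requests in the first $j$ rounds. It is a bounded random variable, and the expected work of these rounds is at least $\beta\,\mathbb E[L]$. Hence $(\beta-\lambda)\,\mathbb E[L]\le C'$, where $C'$ is independent of $j$ and accounts for $C$ and the initial walk. Letting $j$ grow gives $\lambda\ge\beta$. ∎

### The upper bound

The next construction uses all $N$ triggers, including predicates that contain one another.

**Theorem 5.** Let $m\ge2$ and $N=N(I)$. Every connected graph $G$ with $n\ge2$ vertices is served by a system over $I$ with $P+1$ helpers and cost
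$$O\bigl(N^3\lceil\log_d n\rceil\,R_N(G)\bigr).$$
The implied constant is absolute.

*Proof.* We use the helpers of Section 5, with the list of all multicasts if $k\ge1$. They are at rest except during a release.

*Levels.* Order the triggers as $t_1,\dots,t_N$ as follows:

1. all profiles but one, with $t_2=p_{\rm ctl}$;
2. the multicast channels;
3. the multicasts, in order of nonincreasing size of their predicates;
4. the remaining profile, $t_N$.

Since $P\ge4$, the triggers $t_1$, $t_2$ and $t_N$ are distinct profiles. A robot *at level* $\ell$ waits as follows.

| $t_\ell$ | Profile | Connected to | Offers |
|---|---|---|---|
| a profile | $t_\ell$ | no multicast channel | nothing |
| a channel | $t_N$ | $t_\ell$, accepting every datum | nothing |
| a multicast | $t_N$ | no multicast channel | $t_\ell$ |

Initially all robots are at level $N$.

*Collecting a level.* Suppose that the levels below $\ell$ are empty, and that the dispatcher knows the number $z\ge1$ of robots at level $\ell$. The procedure $\mathsf{collect}(\ell)$ moves these robots to level 1 and involves no other robot. For $\ell=1$ it does nothing. Otherwise there are three cases.

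- If $t_\ell$ is a profile, the dispatcher broadcasts 0 to $\{t_\ell\}$. The robots that receive are exactly those at level $\ell$. This also holds for $\ell=N$, because then all other levels are empty. For $\ell=2$ the keepers receive too, and ignore the message.
- If $t_\ell$ is a channel, the dispatcher multicasts 0 on it, with the set of all profiles as predicate. The other connected agents are exactly the robots at level $\ell$, and they accept.
- If $t_\ell$ is a multicast, the dispatcher runs $\mathsf{release}(t_\ell)$ $z$ times. A released robot moves to level 1 in stage 3.

In the last case Lemma 1 applies, because level 2 and all channel levels stay empty. Moreover, $t_\ell$ admits no later multicast in our order. Such a multicast would have a predicate that contains that of $t_\ell$ and is no larger, so the predicates would be equal. The channels would be equal too, and so would the data unless the predicate is empty. Hence only robots at level $\ell$ are released.

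If $k\ge1$ then $N\ge2^P$, so $P\log M=O(N)$. In all cases, the work of $\mathsf{collect}(\ell)$ is $O(Nz)$.

*Instructing level 1.* The procedure $\mathsf{tell}(w)$ broadcasts an instruction $w$ to $\{t_1\}$, one datum per step, in a code of fixed length. The receivers are exactly the robots at level 1. They store the symbols and execute the instruction upon the last one. There are three kinds of instruction:

- $\mathsf{act}(v)$: robot $v$ changes its flag, and all receivers stay at level 1;
- $\mathsf{split}(\ell,u,y)$, with $y\le n$: the receivers in $B(u,y)$ move to level $\ell-1$, and the others move to level $\ell$;
- $\mathsf{up}(\ell)$: all receivers move to level $\ell$.

There are $O(Nn^2)$ instructions. With $z\ge1$ robots at level 1, the work is $O(zN\lceil\log_d n\rceil)$.

*The dispatcher.* Put $R=R_N(G)$ and $\lambda=4R$. The dispatcher runs $\mathsf{serve}(N,V,\infty)$, where $\mathsf{serve}(\ell,S,T)$ makes $T$ requests as follows.

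For $\ell=1$, it performs $T$ iterations. Each requests an arbitrary neighbour $v$ of the position, by a broadcast with empty predicate, and then runs $\mathsf{tell}(\mathsf{act}(v))$.

For $\ell\ge2$, it repeats the following iteration until the call has made $T$ requests. Here $u$ is the current position, and $y$ is the smaller of $\lceil|S|/\lambda\rceil$ and the number of requests still to be made.

1. Run $\mathsf{collect}(\ell)$ and $\mathsf{tell}(\mathsf{split}(\ell,u,y))$.
2. Run $\mathsf{serve}(\ell-1,B(u,y),y)$.
3. Run $\mathsf{collect}(\ell-1)$ and $\mathsf{tell}(\mathsf{up}(\ell))$.

The stack has depth at most $N$. The outermost call needs no counter, and all other counters are at most $n$. So the dispatcher has finitely many states.

*Correctness.* Whenever $\mathsf{serve}(\ell,S,T)$ is called, the following hold: level $\ell$ consists of exactly the robots in $S$, the lower levels are empty, and $S$ contains every vertex within distance $T$ of the position. When the call returns, every robot is back at the level it had before the call.

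These claims follow together by induction. If an iteration starts after $j$ requests of its call, then $j+y\le T$, so $B(u,y)\subseteq S$. Step 1 therefore establishes the conditions for the inner call. That call leaves $B(u,y)$ at level $\ell-1$, with the lower levels empty, and step 3 returns these robots to level $\ell$. In particular, the dispatcher always knows the size of a level that it collects.

In a call with $\ell=1$, every requested robot is at level 1 and executes its instruction. The reachable quiet states are exactly those in which the dispatcher is about to make a request. Thus (S1) and (S2) hold, and every reachable state has a successor.

*Level 1 is small.* We claim that $|S|\le\lambda$ in every call with $\ell=1$. Let $\mathsf{serve}(\ell,S_\ell,T_\ell)$, for $1\le\ell\le N$, be the calls on the stack. Then $S_N=V$, and $S_\ell=B(u_\ell,T_\ell)$ for $\ell<N$. Also
$$S_1\subseteq\dots\subseteq S_N,\qquad 1\le T_1\le\dots\le T_{N-1}\le n .$$
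Put $v=u_1$. For $\ell<N$ we have $v\in S_\ell$, and therefore $S_\ell\subseteq B(v,2T_\ell)$.

Suppose that $|S_1|>\lambda$. Then all the sets $S_\ell$ have more than $\lambda$ elements, and so
$$T_\ell\le\lceil|S_{\ell+1}|/\lambda\rceil<2|S_{\ell+1}|/\lambda\qquad(\ell<N).$$
Take $x_0=1$, $x_\ell=2T_\ell$ for $1\le\ell<N$, and $x_N=2n$. Then $|B(v,x_1)|/x_0>\lambda>R$. For $1\le\ell<N$,
$$\frac{|B(v,x_{\ell+1})|}{x_\ell}\ \ge\ \frac{|S_{\ell+1}|}{2T_\ell}\ >\ \frac\lambda4=R .$$
This contradicts Definition 7 and proves the claim.

*The cost.* Fix a finite computation with $L$ requests. Let $F_\ell$ be the sum of $|S|$ over all iterations, in calls at level $\ell$, that have taken at least one step. An iteration at level 1 starts with its request, so the claim gives $F_1\le\lambda L$.

Let $\ell\ge2$. Within a call, each counted iteration except the last has made exactly $\lceil|S|/\lambda\rceil$ requests. These iterations contribute at most $\lambda L$ to $F_\ell$ in total. For $\ell<N$, charge the last iteration of a call to the iteration at level $\ell+1$ that made the call, whose set is at least as large. We obtain
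$$F_N\le\lambda L+n,\qquad F_\ell\le\lambda L+F_{\ell+1}\quad(2\le\ell<N).$$
Hence $\sum_\ell F_\ell\le N^2\lambda L+Nn$. Apart from its inner call, an iteration has work $O(|S|\,N\lceil\log_d n\rceil)$. The bound on the cost follows. ∎

For broadcast-only systems we have $N=2^m$, whatever the data domain. If in addition $m\ge2$ and $d\ge n$, Theorems 4 and 5 agree up to a factor that depends only on $m$.

### Consequences

By the $\kappa$-dimensional grid we mean the graph on $\{1,\dots,b\}^\kappa$ with the usual edges, so that $n=b^\kappa$.

**Lemma 6.** Let $G$ be connected with $n\ge2$ vertices, and let $N\ge1$.

- (a) $R_N(G)\ge n^{1/N}$ and $R_N(G)\ge n/\mathrm{diam}(G)$.
- (b) If $G$ is a ring, then $R_N(G)\le3n^{1/N}$.
- (c) If $G$ is a $\kappa$-dimensional grid, then $\kappa^{-\kappa}n^{1/\gamma}\le R_N(G)\le3^Nn^{1/\gamma}$, where $\gamma=\sum_{i=0}^{N-1}\kappa^{-i}$.

*Proof.* (a) Connectivity gives $|B(v,x)|\ge x$ for $1\le x\le n$. For the first bound take $x_s=n^{s/N}$. For the second take $x_s=\mathrm{diam}(G)$ for all $s\ge1$.

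(b) Here $|B(v,x)|\le3x$ for $x\ge1$. If all ratios in Definition 7 are at least $R$, then $x_{s+1}\ge Rx_s/3$. Hence $n\ge Rx_{N-1}\ge(R/3)^N$.

(c) For $x\ge1$ we have
$$(\min(x,b)/\kappa)^\kappa\le|B(v,x)|\le(3x)^\kappa .$$
The left inequality holds because the ball contains a subgrid of side $\min(b,\lfloor x/\kappa\rfloor+1)$.

Put $\rho=n^{1/\gamma}$ and $x_{s+1}=(\rho x_s)^{1/\kappa}$. These radii are nondecreasing and $x_N=b$. Every ratio is then at least $\kappa^{-\kappa}\rho$.

Conversely, if all ratios are at least $R$, then $x_{s+1}\ge(Rx_s)^{1/\kappa}/3$. By induction, $x_s\ge3^{-s}R^{\kappa^{-1}+\dots+\kappa^{-s}}$. Hence $n\ge Rx_{N-1}\ge3^{-N}R^\gamma$, and the bound follows since $\gamma\ge1$. ∎

Theorems 4 and 5 and Lemma 6 give the exponents for a fixed interface.

**Corollary 7.** Fix an interface $I$ with $m\ge2$, and let $N=N(I)$. Then $\mathrm{cost}_I(G)=n^{\alpha+o(1)}$, where

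- $\alpha=1/N$ on rings;
- $\alpha=1/(1+\kappa^{-1}+\dots+\kappa^{-(N-1)})$ on grids of fixed dimension $\kappa$;
- $\alpha=1$ on graphs of diameter $n^{o(1)}$.

Every connected graph has cost at least $n^{1/N}/(64N^4)$.

In particular, each additional common variable lowers the exponent on rings and grids. We next show that neither predicates nor blocking can be replaced cheaply.

**Corollary 8.** Fix $I=(m,d,k)$ with $m\ge2$ and $k\ge1$. Consider a family of systems, one serving each ring, with cost at most $n^{1/N(I)+o(1)}$.

- (a) If the systems are over $I$, then for all large $n$ each of the $M$ multicasts is offered by some robot.
- (b) If they are over a fixed interface $(0,d',k')$, then $k'd'>2^{2^m}$.
- (c) If they use no multicast channel and a fixed number $m'$ of common variables, then $m'>2^m$. This holds even if their data domains grow with $n$.

*Proof.* Suppose that Theorem 4 applies with $N=N(I)-1$ for infinitely many $n$. By Lemma 6(a), the cost along these $n$ is $\Omega(n^{1/(N(I)-1)})$, a contradiction. So $P+k+M'\ge N(I)$ for all large $n$, where the left side refers to the systems of the family. This gives (a).

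Note that $N(I)\ge P+2^{P+1}$ with $P=2^m\ge4$. In case (b) we get
$$1+2k'd'\ \ge\ 1+k'(d'+2)\ \ge\ N(I)\ >\ 1+2^{P+1}.$$
In case (c) we get $2^{m'}\ge N(I)>2^P$. ∎

Finally, we let the number of common variables grow with $n$.

**Corollary 9.** Let $d=2$. The following numbers of common variables are necessary and sufficient for cost $(\log n)^{O(1)}$.

| | Rings | Square grids |
|---|---|---|
| Broadcast only | $(1+o(1))\log\log n$ | $\Theta(\log n)$ |
| One multicast channel | $\log\log\log n+O(1)$ | $\log\log n+O(1)$ |

*Proof.* We have $N=2^m$ in the first row and $N=2^m+2^{2^m+1}$ in the second.

On rings, polylogarithmic cost forces $n^{1/N}\le N^4(\log n)^{O(1)}$. Either $N>\log n$, or $n^{1/N}$ is polylogarithmic. In both cases $N=\Omega(\log n/\log\log n)$. On square grids $R_N(G)\ge\sqrt n/2$ by Lemma 6(a), which forces $N\ge n^{1/9}$ for large $n$. Solving for $m$ gives the four lower bounds.

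For the upper bounds on rings, take the least $m$ with $N\ge\log n$. For large $n$ we have $m\ge2$ and $N\le\log^2n$, since one more common variable at most squares $N$. Lemma 6(b) gives $R_N(G)\le6$, and Theorem 5 applies.

On square grids with one channel, use Proposition 2 with $m=\lceil\log\log n\rceil+1$. With broadcast only, $\lceil\log n\rceil$ common variables give every robot its own profile, and a dispatcher calls each robot directly. ∎

## 7 Concluding Remarks

We determined, up to a factor $\mathrm{poly}(N)\log n$, the cost of serving any connected network over a ReCiPe interface with at least two common variables. The interface enters through a single number, the count $N$ of its triggers. With a blocking channel this number is doubly exponential in the number of common variables, and every multicast that it counts affects the optimal exponent on rings.

**Related works.** The model and its alphabet come from [2], and the polynomial-space verification algorithms from [3]. Attribute-based communication was compared with channel-based communication through encodings in [1].

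The closest lower bound known to us is that of Lehaut and Piterman [7]. They give a reconfigurable asynchronous automaton such that, in every equivalent automaton with fixed connections, each process either listens to all channels or is irrelevant. They also study the cost of communication in the two models. Their model has no common variables, and their separating example uses $n+1$ channels for $n$ processes. Our lower bound applies to systems that may reconfigure freely, and measures the effect of a bounded interface. Reconfigurable bisimulation [4] removes unnecessary receptions when a given system is distributed. Theorem 4 limits what any such removal can achieve for a ReCiPe system that serves a network.

Trade-offs of the shape $n^{1/N}$ between the number of groups and the cost of regrouping are classical. They appear in the transforms of Bentley and Saxe [6] and the lower bounds of Mehlhorn [9]; see [8] for a recent treatment. The levels in Theorem 5 follow the idea of hierarchical timing wheels [11]. Keeping nested zones around a moving point is familiar from oblivious simulation of Turing machines [10] and from the tracking of mobile users [5]. Sharing multicast addresses among sleeping devices has been studied for wake-up radios [12]. What we add is the use of predicates as addresses of blocked senders, a lower bound for arbitrary asynchronous agents with blocking, and the characterisation on every connected graph.

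**Future works.** The factor $\lceil\log_d n\rceil$ in Theorem 5 pays for spelling out vertices. We do not know for which graphs it is needed, and we have not optimised the powers of $N$. Our construction serves one request at a time and lets the agents depend on the graph. It would be interesting to determine the cost with several concurrent operators, and with identical robots that must first learn their places.

## References

[1] Y. Abd Alrahman, R. De Nicola and M. Loreti. On the power of attribute-based communication. FORTE 2016. arXiv:1602.05635.

[2] Y. Abd Alrahman, G. Perelli and N. Piterman. Reconfigurable interaction for MAS modelling. AAMAS 2020. arXiv:1906.10793.

[3] Y. Abd Alrahman and N. Piterman. Modelling and verification of reconfigurable multi-agent systems. *Autonomous Agents and Multi-Agent Systems* 35, 2021. arXiv:2104.10998.

[4] Y. Abd Alrahman and N. Piterman. On reconfigurable bisimulation, with an application to the distributed synthesis problem. arXiv:2505.21672.

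[5] B. Awerbuch and D. Peleg. Online tracking of mobile users. *Journal of the ACM* 42(5), 1995.

[6] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms* 1(4), 1980.

[7] M. Lehaut and N. Piterman. Adding reconfiguration to Zielonka's asynchronous automata. GandALF 2024; extended version arXiv:2305.01425.

[8] C. Mathieu, R. Rajaraman, N. E. Young and A. Yousefi. Competitive data-structure dynamization. SODA 2021. arXiv:2011.02615.

[9] K. Mehlhorn. Lower bounds on the efficiency of transforming static data structures into dynamic structures. *Mathematical Systems Theory* 15, 1981.

[10] N. Pippenger and M. J. Fischer. Relations among complexity measures. *Journal of the ACM* 26(2), 1979.

[11] G. Varghese and T. Lauck. Hashed and hierarchical timing wheels: Data structures for the efficient implementation of a timer facility. SOSP 1987.

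[12] A. Zanella, A. A. Deshpande and F. Chiariotti. Low-latency massive access with multicast wake up radio. arXiv:2307.14910.
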